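# CRAMÉR AND BAHADUR–RAO THEOREMS FOR LINEAR COMBINATIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

We prove Cramér's formula for L-statistics in the whole range $0\le x\le c\sqrt n$, with relative error $O((1+x)/\sqrt n)$. We assume a Lipschitz weight function, an exponential moment and a positive asymptotic variance. The distribution is otherwise arbitrary. A second version allows any coefficients with bounded absolute sum, provided that the quantile function has a Lipschitz derivative near the ranks in use. Under Hölder conditions of order $\alpha$ the range is $x\le cn^{\alpha/2}$, and this order is optimal. For a continuous distribution with all exponential moments and a $C^1$ weight function, we find the Bahadur–Rao limit at every level above the centre that has finite rate. The limit is finite near the centre, and at all these levels when the weight function is nondecreasing.

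Keywords: linear combinations of order statistics, Cramér type large deviation, Bahadur–Rao theorem, relative entropy, Gini mean difference

Classification: 62G30, 60F10

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, order statistics $X_{n,1}\le\dots\le X_{n,n}$ and empirical distribution function $F_n$. We study the tail of the L-statistic
$$T_n=\sum_{i=1}^n c_{n,i}X_{n,i}.$$
Often $c_{n,i}$ is equal or close to $\int_{(i-1)/n}^{i/n}J(u)\,du$ for a weight function $J$. Then $T_n$ is equal or close to $T(F_n)$, where
$$T(G)=\int_0^1J(u)G^{-1}(u)\,du .$$
The centre, the asymptotic variance and the rate function are $\mu=T(F)$,
$$\sigma^2=\iint J(F(v))J(F(w))\,[F(v\wedge w)-F(v)F(w)]\,dv\,dw,$$
$$K(y)=\inf\{\mathrm{KL}(G|F):\ T(G)\ge y\},\tag{1.1}$$
where KL is relative entropy. We write $\bar\Phi$ for the standard normal tail.

For the sample mean, two classical theorems describe the tail probability itself rather than its logarithm. Cramér's theorem, in the form given by Petrov [18], covers all deviations of $o(\sqrt n)$ standard errors. The theorem of Bahadur and Ranga Rao [3] covers fixed levels. Our aim is to prove both for L-statistics.

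Earlier work falls into three groups. *Logarithmic asymptotics:* Groeneboom et al. [13] and Boistard [6] found large deviation rates, and Gao and Zhao [11] proved a moderate deviation principle. Miao and Ma [17], whose paper is our starting point, obtained both for uniform samples and general arrays of coefficients. *Normal approximation:* Bjerve [5] and Helmers [14] proved Berry–Esseen bounds, for smooth distributions and for smooth weights respectively. Vandemaele and Veraverbeke [20] showed that, for smooth weights, the standardized tail is equivalent to $\bar\Phi(x)$ when $x=o(n^{1/6})$. Refinements are due to Bentkus and Zitikis [4] and Aleshkyavichene [2]. Trimmed statistics were treated by Callaert et al. [10] and Gribkova [12]. The range in [12] is $o(n^{\alpha/(4+2\alpha)})$ when $F^{-1}$ is Hölder of order $\alpha$ near the trimming points. *Special statistics:* Helmers et al. [15] gave a saddlepoint approximation for the trimmed mean. Keener et al. [16] and Borovskikh and Weber [9] extended Cramér's method to U-statistics, which correspond to polynomial $J$. We know of no earlier result that covers the whole Cramér range for a general Lipschitz weight function.

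Our main result is the following. If $J$ is Lipschitz, $F$ has an exponential moment and $\sigma>0$, then
$$\mathbb P\Big(T(F_n)>\mu+\frac{\sigma x}{\sqrt n}\Big)=\bar\Phi\bigg(\sqrt{2nK\Big(\mu+\frac{\sigma x}{\sqrt n}\Big)}\bigg)\Big[1+O\Big(\frac{1+x}{\sqrt n}\Big)\Big],\qquad 0\le x\le c\sqrt n.$$
The range, the error and the moment condition are the same as for sums. Theorem 3.1 also allows Hölder weights, and jumps of $J$ at points near which $F^{-1}$ is Hölder. Theorem 3.2 needs no weight function, but requires a smooth quantile function. Theorem 3.3 shows that the range in Theorem 3.1 is optimal for every Hölder exponent. Theorem 3.4 treats fixed levels for $J\in C^1$ and continuous $F$ with all exponential moments, without assuming convexity or a unique minimizer in (1.1). We do not treat unbounded $J$, or statistics that meet the hypotheses of Theorem 3.1 on some ranks and only those of Theorem 3.2 on others.

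Two ideas are borrowed. The conjugate distribution is found by a fixed point argument, as in [9, 16]. The analysis near a minimizer follows the Laplace method of Bolthausen [7]. The difficulty in Theorems 3.1 and 3.2 is that the functional need not have a second derivative, and for $\alpha<1$ the fixed point map need not contract. We use an approximate fixed point and a joint concentration bound, which require only the size of the nonlinear remainder.

Section 2 contains the tools, Section 3 the main theorems, and Section 4 some applications.

## 2. KNOWN RESULTS AND TWO LEMMAS

The following three known results are used only for Theorem 3.4.

**Lemma 2.1.** (Wang et al. [21]) Suppose that $\mathbb Ee^{s|X_1|}<\infty$ for all $s$. On the distribution functions with finite mean, with the metric $\|G-G'\|_1$, the sequence $F_n$ satisfies the large deviation principle with speed $n$ and good rate function $\mathrm{KL}(\cdot|F)$.

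**Lemma 2.2.** (Stone [19]) Let $L_n$ be a sum of $n$ i.i.d. centred nonlattice variables with variance $a\in(0,\infty)$, and let $\gamma_a$ be the $N(0,a)$ density. For every bounded interval $I$,
$$\sup_s\big|\sqrt n\,\mathbb P(L_n\in I+s)-|I|\gamma_a(s/\sqrt n)\big|\to0 .$$

**Lemma 2.3.** (Bolthausen [7], de Acosta [1]) Let $S_n$ be a sum of $n$ i.i.d. centred vectors in a separable Hilbert space, whose norms have all exponential moments. Let $\mathcal K$ be the image of the unit ball under the square root of their covariance operator. If $p$ is a continuous norm with $p\le(1+\eta)^{-1}$ on $\mathcal K$, where $\eta>0$, then there are $C,c>0$ such that
$$\mathbb P(p(S_n)\ge z\sqrt n)\le Ce^{-(1+\eta)z^2/2},\qquad 0\le z\le c\sqrt n .$$

This is a uniform form of the moderate deviation upper bound. That bound gives $\limsup z_n^{-2}\log\mathbb P(p(S_n)\ge z_n\sqrt n)\le-(1+\eta)^2/2$ whenever $z_n\to\infty$ and $z_n/\sqrt n\to0$, and a failure of the lemma would contradict it along a subsequence.

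From now on $M\ge2$ and $0<\alpha\le1$. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $M$ and $\alpha$.

We work in one of two normed spaces $\mathbb B$, each with a space $\mathbb L$ of linear functionals carrying the dual norm.

- $\mathbb B=\mathbb R^N$ with the maximum norm, and $\mathbb L$ is its dual.
- $\mathbb B$ consists of the bounded, integrable, right-continuous functions on $\mathbb R$, with $\|h\|=\max(\|h\|_\infty,\|h\|_1)$. Here $\mathbb L$ consists of the maps $h\mapsto\int ah$ with $a$ bounded and measurable.

Expectations of random vectors are taken pointwise. In both cases the norm is a supremum of countably many elements of $\mathbb L$, so it is measurable.

**Lemma 2.4.** Let $S$ be the sum of independent centred vectors $\zeta_1,\dots,\zeta_n$ in $\mathbb B$, with $\mathbb Ee^{\|\zeta_i\|/M}\le M$ and $\mathbb E\|S\|\le M\sqrt n$. Then, for $0\le z\le\sqrt n$,
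$$\mathbb P(\|S\|\ge z\sqrt n)\le Ce^{-cz^2}.\tag{2.1}$$
If also $D\in\mathbb L$, $\|D\|\le M$ and $\operatorname{Var}(DS)\ge n/M$, then for every interval $I$,
$$\mathbb P(\|S\|\ge z\sqrt n,\ DS\in I)\le C\,\frac{1+|I|}{\sqrt n}\,e^{-cz^2}.\tag{2.2}$$

Proof. As in Yurinskii [22], write $\|S\|-\mathbb E\|S\|$ as a sum of martingale differences bounded by $\|\zeta_i\|+\mathbb E\|\zeta_i\|$. This gives $\mathbb Ee^{\lambda\|S\|}\le\exp(\lambda M\sqrt n+C\lambda^2n)$ for $0\le\lambda\le c$. Taking for $\lambda$ a small multiple of $z/\sqrt n$ proves (2.1). By Jensen's inequality, every subsum has expected norm at most $\mathbb E\|S\|$, so (2.1) holds for subsums too.

Divide the indices into $m\ge2$ groups with sums $S^{(1)},\dots,S^{(m)}$. Then $\sum_j(S-S^{(j)})=(m-1)S$. Let $p$ be a norm, and let $L=\sum_jL^{(j)}$ be real, with the pairs $(S^{(j)},L^{(j)})$ independent. Conditioning on all groups except the $j$th gives
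$$\mathbb P(p(S)\ge a,\ L\in I)\le\sum_{j=1}^m\mathbb P\Big(p(S-S^{(j)})\ge\frac{m-1}{m}\,a\Big)\sup_s\mathbb P(L^{(j)}\in I+s).\tag{2.3}$$
The variances of the $D\zeta_i$ are bounded. So for $n\ge C$ we can form two groups with $\operatorname{Var}(DS^{(j)})\ge cn$. With $L^{(j)}=DS^{(j)}$, the Berry–Esseen inequality bounds the supremum in (2.3) by $C(1+|I|)/\sqrt n$, and (2.2) follows. For $n<C$, it follows from (2.1). □

Next let $S$ be a sum of independent centred vectors $\xi_1,\dots,\xi_n$ in $\mathbb B$, and let $f:\mathbb B\to\mathbb R$ satisfy $f(0)=0$. For small $\ell\in\mathbb L$ put
$$d\mathbb P_\ell=\frac{e^{\ell S}}{\mathbb Ee^{\ell S}}\,d\mathbb P,\qquad m_\ell=\frac1n\mathbb E_\ell S .$$
Define
$$\mathcal I(y)=\inf\{n^{-1}\mathrm{KL}(Q|\mathbb P):\ f(\mathbb E_QS/n)\ge y\},$$
where $Q$ runs over probability measures of finite relative entropy.

**Lemma 2.5.** Assume the following.

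- (B1) $\mathbb Ee^{\|\xi_i\|/M}\le M$ for all $i$.
- (B2) Whenever $\|\ell\|\le1/(4M)$, we have $\mathbb E_\ell\|S-nm_\ell\|\le M\sqrt n$, and there is $\nabla_\ell\in\mathbb L$ with $\|\nabla_\ell\|\le M$ and
$$|f(m_\ell+h)-f(m_\ell)-\nabla_\ell h|\le M\|h\|^{1+\alpha}\qquad\text{for }\|h\|\le1/M .$$
- (B3) $\sigma^2:=n^{-1}\operatorname{Var}(\nabla_0S)\ge1/M$.

Let $Y$ be a random variable with $|Y-f(S/n)|\le Mn^{-(1+\alpha)/2}$ on $\{\|S\|\le n/M\}$. For $0\le x\le cn^{\alpha/2}$, put $y=\sigma x/\sqrt n$ and $r=\sqrt{2n\mathcal I(y)}$. Then
$$\mathbb P(Y>y)=\bar\Phi(r)\Big[1+O\Big(\frac{1+x}{n^{\alpha/2}}\Big)\Big],\qquad r=x\Big[1+O\Big(\frac{x^\alpha}{n^{\alpha/2}}\Big)\Big].$$

Proof. *Step 1: the conjugate measures.* Under $\mathbb P_\ell$ the $\xi_i$ are independent, with densities $p_\ell=e^{\ell\xi_i}/\mathbb Ee^{\ell\xi_i}$. The denominators are at least 1, and
$$|p_\ell-p_{\ell'}|\le C\|\ell-\ell'\|e^{\|\xi_i\|/(2M)}.$$
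Hence $\mathbb E_\ell e^{\|\xi_i\|/(2M)}\le M$ and $\|m_\ell-m_{\ell'}\|\le C\|\ell-\ell'\|$.

Expand $f(m_{\ell'}+h)-f(m_{\ell'})$ by (B2), once at $m_{\ell'}$ and once at $m_\ell$, taking $\|h\|=\|m_\ell-m_{\ell'}\|$. Comparing the two expansions gives
$$\|\nabla_\ell-\nabla_{\ell'}\|\le C\|\ell-\ell'\|^\alpha\qquad(\|\ell\|,\|\ell'\|\le c).\tag{2.4}$$

For $\|\ell'\|\le1$ and $0\le\lambda\le c$, the entropy inequality gives
$$\lambda\,\mathbb E_Q\ell'(S-nm_\ell)\le \mathrm{KL}(Q|\mathbb P_\ell)+Cn\lambda^2 .$$
Optimizing over $\ell'$ and $\lambda$, we obtain
$$n^{-1}\mathrm{KL}(Q|\mathbb P_\ell)\ge c\min(d,d^2),\qquad d=\|\mathbb E_QS/n-m_\ell\|.\tag{2.5}$$

*Step 2: an approximate fixed point.* Let $0\le t\le c_1n^{-(1-\alpha)/2}$, where $c_1$ is a sufficiently small constant. Define $\ell_0=0$ and $\ell_{k+1}=t\nabla_{\ell_k}$, so that $\|\ell_k\|\le Mt$. The numbers $e_k=\sqrt n\|\ell_{k+1}-\ell_k\|$ satisfy $e_0\le\sqrt n$ and, by (2.4),
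$$e_k\le Cc_1e_{k-1}^\alpha\le\tfrac12\max(1,e_{k-1}).$$
Thus $e_n\le1$. Put
$$D=\nabla_{\ell_n},\qquad \ell=\ell_{n+1}=tD,\qquad m=m_\ell,\qquad \eta=\min(t,n^{-1/2}).$$
Then $\|D-\nabla_\ell\|\le C\eta^\alpha$, so
$$|f(m+h)-f(m)-Dh|\le C(\|h\|^{1+\alpha}+\eta^\alpha\|h\|),\qquad\|h\|\le1/M.\tag{2.6}$$

Let $s^2=n^{-1}\operatorname{Var}_\ell(DS)$ and $\kappa=n^{-1}\mathrm{KL}(\mathbb P_\ell|\mathbb P)$. The function $\lambda\mapsto n^{-1}\log\mathbb Ee^{\lambda DS}$ has a bounded third derivative near 0. Also $\|D-\nabla_0\|\le Ct^\alpha$ and $\|m\|\le Ct$. Taylor's formula and (B2) at 0 give
$$f(m)=t\sigma^2[1+O(t^\alpha)],\qquad s=\sigma[1+O(t^\alpha)],\qquad\kappa=\tfrac12t^2\sigma^2[1+O(t^\alpha)].\tag{2.7}$$
The number of iterations does not depend on $t$, so $f(m)$ is continuous in $t$. For $x\le cn^{\alpha/2}$ we can therefore choose $t$ with $f(m)=y$. This $t$ is of order $x/\sqrt n$.

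*Step 3: the probability.* Put
$$W=\frac{D(S-nm)}{s\sqrt n},\qquad\rho=\frac{\|S-nm\|}{\sqrt n},\qquad\tau=ts\sqrt n,\qquad\psi(\tau)=e^{\tau^2/2}\bar\Phi(\tau).$$
Then $d\mathbb P/d\mathbb P_\ell=e^{-n\kappa-\tau W}$. The function $e^{-\tau w}1_{\{w>0\}}$ has total variation at most 2. So the Berry–Esseen inequality under $\mathbb P_\ell$ gives
$$\mathbb P(W>0)=e^{-n\kappa}[\psi(\tau)+O(n^{-1/2})].$$

Let $\Omega_0=\{\|S\|\le n/(2M)\}$. Since $\kappa\le Cc_1^2$, (2.1) gives $\mathbb P(\Omega_0^c)\le Cn^{-1/2}e^{-n\kappa}$. On $\Omega_0$ we have $\rho\le\sqrt n/M$, and (2.6) gives
$$\Big|\frac{\sqrt n\,(Y-y)}{s}-W\Big|\le\varepsilon(1+\rho^2),\qquad\varepsilon=Cn^{-\alpha/2}.$$
So on $\Omega_0$ the events $\{Y>y\}$ and $\{W>0\}$ can differ only where $|W|\le\varepsilon(1+\rho^2)$. Write $\varepsilon_j=\varepsilon(1+(j+1)^2)$ and apply (2.2) under $\mathbb P_\ell$. This part of $\Omega_0$ has $\mathbb P$-probability at most
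$$e^{-n\kappa}\sum_{0\le j\le\sqrt n}e^{\tau\varepsilon_j}\,\mathbb P_\ell(\rho\ge j,\ |W|\le\varepsilon_j)\le Ce^{-n\kappa}\sum_{j\ge0}\varepsilon_j\,e^{\tau\varepsilon_j-cj^2}\le C\varepsilon e^{-n\kappa}.$$
The last inequality holds because $\tau\varepsilon\le Cc_1$ is small. Therefore
$$\mathbb P(Y>y)=e^{-n\kappa}[\psi(\tau)+O(n^{-\alpha/2})].\tag{2.8}$$

*Step 4: the exponent.* Since $f(m)=y$, we have $\mathcal I(y)\le\kappa$. Let $Q$ be admissible for $\mathcal I(y)$, with $\mathrm{KL}(Q|\mathbb P)\le n\kappa$. Put $h=\mathbb E_QS/n-m$ and $d=\|h\|$. Applying (2.5) to $\mathbb P$ shows that $d\le Ct$. As $f(m+h)\ge f(m)$, the bounds (2.5) and (2.6) give
$$\frac{\mathrm{KL}(Q|\mathbb P)}n=\kappa+\frac{\mathrm{KL}(Q|\mathbb P_\ell)}n+tDh\ge\kappa+cd^2-Ct(d^{1+\alpha}+\eta^\alpha d).\tag{2.9}$$
We have $t\le c_1^\alpha\eta^{1-\alpha}$. So the right side is at least $\kappa$ if $d\ge\eta$, and at least $\kappa-Ct\eta^{1+\alpha}$ otherwise. Hence
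$$0\le\kappa-\mathcal I(y)\le Ct\eta^{1+\alpha}.$$

Together with (2.7), this shows that $n\kappa=r^2/2+O(xn^{-\alpha/2})$, and that $r$ and $\tau$ both equal $x[1+O(t^\alpha)]$. The function $\psi$ decreases, $z\psi(z)$ increases, and $\psi(z)\ge c/(1+z)$. Thus $\psi(\tau)=\psi(r)[1+O(t^\alpha)]$. Since $t^\alpha\le C(1+x)n^{-\alpha/2}$, the lemma follows from (2.8). □

## 3. SHARP MODERATE AND LARGE DEVIATIONS

We state the results for upper tails. Lower tails follow by changing the signs of the coefficients. In the first two theorems the distribution and the weights may depend on $n$.

**Theorem 3.1.** Assume the following.

- (A1) $\mathbb Ee^{|X_1|/M}\le M$ and $\sigma^2\ge1/M$.
- (A2) $J(u)=J_0(u)+\nu([0,u])$, where $|J_0|\le M$, $|J_0(u)-J_0(v)|\le M|u-v|^\alpha$, and $\nu$ is a signed measure of total variation at most $M$. Each $p$ in the support of $\nu$ lies in $[2/M,1-2/M]$, and $|F^{-1}(u)-F^{-1}(v)|\le M|u-v|^\alpha$ on $[p-1/M,p+1/M]$.
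- (A3) The numbers $d_i=c_{n,i}-\int_{(i-1)/n}^{i/n}J$ satisfy
$$\Big|\sum_{i\le k}d_i\Big|+\Big|\sum_{i>n-k}d_i\Big|\le Mk\,n^{-(3+\alpha)/2},\qquad1\le k\le n.$$

For $0\le x\le cn^{\alpha/2}$, put $r=\sqrt{2nK(\mu+\sigma x/\sqrt n)}$. Then $r=x[1+O(x^\alpha n^{-\alpha/2})]$ and
$$\mathbb P\Big(\frac{\sqrt n\,(T_n-\mu)}\sigma>x\Big)=\bar\Phi(r)\Big[1+O\Big(\frac{1+x}{n^{\alpha/2}}\Big)\Big].\tag{3.1}$$

When $\nu=0$, no regularity of $F$ is required. When $\alpha=1$, the coefficients $n^{-1}J(i/(n+1))$ satisfy (A3) with a larger $M$.

Proof. We verify the hypotheses of Lemma 2.5, with a larger $M$, in the second of our two spaces. Take $\xi_i=1_{\{X_i\le\cdot\}}-F$, so that $S/n=F_n-F$. Extend $J$ by constants outside $[0,1]$, let $\Psi$ be a primitive of $J$, and put
$$f(h)=-\int[\Psi(F(w)+h(w))-\Psi(F(w))]\,dw.\tag{3.2}$$
By Fubini's theorem, $f(G-F)=T(G)-\mu$ for every $G$ with finite mean (see Boos [8]).

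Condition (B1) follows from $\|\xi_i\|\le1+|X_i|+\mathbb E|X_1|$. Under $\mathbb P_\ell$ the sample is i.i.d. from $G=F+m_\ell$, which has uniformly exponential tails. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb E_\ell\|S-nm_\ell\|\le\sqrt n\Big(C+\int\sqrt{G(1-G)}\Big)\le C\sqrt n .$$

Take $\nabla_\ell h=-\int J(G(w))h(w)\,dw$. The remainder in (B2) is at most
$$M\|h\|_\infty^\alpha\|h\|_1+\|h\|_\infty\int\operatorname{Leb}\{w:|G(w)-p|\le\|h\|_\infty\}\,|\nu|(dp).$$
Let $w<w'$ belong to the set in braces. If $\|\ell\|$ and $\|h\|$ are small, then $F(w)$ and $F(w')$ lie in $(p-1/M,p+1/M)$. In particular $|w|,|w'|\le C$, so $dG/dF\ge c$ on $[w,w']$. As $F^{-1}$ is continuous at $F(w)$ and $F(w')$, it maps these points to $w$ and $w'$. Therefore
$$w'-w\le M(F(w')-F(w))^\alpha\le C(G(w')-G(w))^\alpha\le C\|h\|^\alpha.$$
This proves (B2). The variance of $\nabla_0\xi_1$ is $\sigma^2$, which gives (B3).

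By (A3),
$$|T_n-T(F_n)|\le\int_0^\infty\Big|\sum_{X_{n,i}>w}d_i\Big|\,dw+\int_{-\infty}^0\Big|\sum_{X_{n,i}\le w}d_i\Big|\,dw\le\frac{M}{n^{(1+\alpha)/2}}\cdot\frac1n\sum_i|X_i|.$$
The last average is at most $\mathbb E|X_1|+\|S/n\|$, so we may take $Y=T_n-\mu$.

Finally, let $G$ be the average of the laws of $X_1,\dots,X_n$ under $Q$. Then $\mathbb E_QS/n=G-F$ and $\mathrm{KL}(Q|\mathbb P)\ge n\,\mathrm{KL}(G|F)$, with equality for $Q=G^{\otimes n}$. Hence $\mathcal I(y)=K(\mu+y)$. □

Since $\psi(r)=\psi(x)[1+O(x^\alpha n^{-\alpha/2})]$, formula (3.1) can be put in Cramér's form:
$$\frac{\mathbb P(\sqrt n\,(T_n-\mu)>\sigma x)}{\bar\Phi(x)}=\exp\Big\{\frac{x^2}2-nK\Big(\mu+\frac{\sigma x}{\sqrt n}\Big)\Big\}\Big[1+O\Big(\frac{1+x}{n^{\alpha/2}}\Big)\Big].\tag{3.3}$$
The exponent is $O(x^{2+\alpha}n^{-\alpha/2})$. It tends to zero for $x=o(n^{\alpha/(4+2\alpha)})$, which is the range of [12] and, for $\alpha=1$, of [20].

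We now drop the weight function, as Miao and Ma [17] do for uniform samples. Put $N=n+1$, $g=F^{-1}$ and
$$\mu_n=\sum_{i=1}^nc_{n,i}\,g\Big(\frac iN\Big),\qquad B_{n,k}=\sum_{i=k}^nc_{n,i}\,g'\Big(\frac iN\Big),\qquad\sigma_n^2=\frac1N\sum_{k=1}^N(B_{n,k}-\bar B_n)^2.$$
Here terms with $c_{n,i}=0$ are omitted, $B_{n,N}=0$, and $\bar B_n$ is the average of $B_{n,1},\dots,B_{n,N}$. Define
$$H_n(y)=\inf\Big\{-\sum_{k=1}^N\log\big(N(u_k-u_{k-1})\big):\ 0=u_0<\dots<u_N=1,\ \sum_{i=1}^nc_{n,i}\,g(u_i)\ge y\Big\}.$$

**Theorem 3.2.** Suppose that, whenever $c_{n,i}\ne0$, the function $g$ is differentiable on $I_i=(0,1)\cap(i/N-1/M,\,i/N+1/M)$, with $|g'|\le M$ and $|g'(u)-g'(v)|\le M|u-v|^\alpha$ there. Suppose also that $\sum_i|c_{n,i}|\le M$ and $\sigma_n^2\ge1/M$. Then, for $0\le x\le cn^{\alpha/2}$ and $y=\mu_n+\sigma_nx/\sqrt N$,
$$\mathbb P(T_n>y)=\bar\Phi\big(\sqrt{2H_n(y)}\big)\Big[1+O\Big(\frac{1+x}{n^{\alpha/2}}\Big)\Big].$$

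Proof. Let $E_1,\dots,E_N$ be independent standard exponential variables. The ratios $(E_1+\dots+E_i)/(E_1+\dots+E_N)$, $i\le n$, are jointly distributed as uniform order statistics.

Extend $g$ to $\mathbb R$, using its tangent line beyond 0 or 1 if that point is an endpoint of one of the $I_i$, and arbitrarily otherwise. In $\mathbb R^N$ take
$$\xi_k=(E_k-1)(1_{\{i\ge k\}})_{i\le N},\qquad f(h)=\sum_{i=1}^nc_{n,i}\,g\Big(\frac{i/N+h_i}{1+h_N}\Big)-\mu_n,$$
with $f(h)=0$ if $h_N\le-1$. Then $f(S/N)$ has the law of $T_n-\mu_n$.

We apply Lemma 2.5 with $N$ summands. Condition (B1) is clear. For $\|h\|\le c$, the $i$th argument of $g$ stays within $1/M$ of $i/N$. So the derivative of $f$ is bounded and $\alpha$-Hölder on this ball, with constants independent of $N$. Under $\mathbb P_\ell$ the $E_k$ are independent exponential variables with bounded means, and Doob's inequality completes (B2). Since $\nabla_0\xi_k=(B_{n,k}-\bar B_n)(E_k-1)$, condition (B3) holds with $\sigma=\sigma_n$.

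If $\mathbb E_QE_k=a_k$, then $\mathrm{KL}(Q|\mathbb P)\ge\sum_k(a_k-1-\log a_k)$, with equality for independent exponential variables with these means. The constraint depends only on the ratios $u_i=(a_1+\dots+a_i)/(a_1+\dots+a_N)$. For given ratios, the sum is smallest when $\sum_k a_k=N$. Hence $N\mathcal I(y-\mu_n)=H_n(y)$. □

Theorem 3.2 applies, for example, to Winsorized means and to combinations of any number of sample quantiles, when its smoothness and variance conditions hold. For the uniform distribution, Lagrange duality gives
$$H_n(y)=\sup_{\lambda\ge0}\sum_{k=1}^N\log\big(1-\lambda(B_{n,k}-y)\big),$$
where $\lambda$ is restricted so that the logarithms are defined. This is the finite-sample form of the rate in [17, Theorem 3.3].

By Theorem 3.1, the tail is asymptotic to $\bar\Phi(r)$ when $x=o(n^{\alpha/2})$. This range cannot be enlarged.

**Theorem 3.3.** For every $\alpha\in(0,1]$ there are $F$ and $J$, satisfying (A1) and (A2) with $\nu=0$ and some $M$, with the following property. For every $\varepsilon>0$ and $x=\varepsilon n^{\alpha/2}$, the ratio $\mathbb P(\sqrt n\,(T(F_n)-\mu)>\sigma x)/\bar\Phi(r)$ tends to a limit smaller than 1.

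Proof. For $\alpha=1$, take the mean of a standard exponential sample. By [3], the limit is $\sqrt{2(\varepsilon-\log(1+\varepsilon))}/\varepsilon<1$.

For $\alpha<1$, let $F$ be uniform on $\{0,1,2,3\}$. Choose an $\alpha$-Hölder function $J$ equal to $-1$ near $1/4$, to $1$ near $3/4$, and to $\operatorname{sgn}(u-\frac12)|u-\frac12|^\alpha$ near $1/2$. For laws $G$ on these four points that are close to $F$, (3.2) gives
$$T(G)-\mu=G\{0,3\}-\tfrac12-\frac{|G\{0,1\}-\frac12|^{1+\alpha}}{1+\alpha}.$$
Thus $\sigma=1/2$. For small $y\ge0$, $K(\mu+y)$ is the relative entropy of a coin with probability $\frac12+y$ with respect to a fair coin. Indeed, the constraint forces $G\{0,3\}\ge\frac12+y$, and a symmetric $G$ attains the resulting bound.

The events $\{0,3\}$ and $\{0,1\}$ are independent under $F$. Hence, outside an event of probability $O(e^{-cn})$,
$$\frac{\sqrt n\,(T(F_n)-\mu)}\sigma=A_n-an^{-\alpha/2}|A_n'|^{1+\alpha},\qquad a=\frac{2^{-\alpha}}{1+\alpha},$$
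where $A_n$ and $A_n'$ are independent standardized binomial variables. Cramér's theorem for sums gives $\mathbb P(A_n>x+bn^{-\alpha/2})/\bar\Phi(r)\to e^{-\varepsilon b}$. By monotonicity, this is uniform in $b\ge0$. So the ratio tends to $\mathbb E\exp(-\varepsilon a|Z|^{1+\alpha})<1$, where $Z$ is standard normal. □

We turn to fixed levels. For a distribution function $G$ with exponential tails, put
$$\phi_G(z)=-\int J(G(w))\,(1_{\{z\le w\}}-G(w))\,dw,\qquad\sigma_G^2=\int\phi_G^2\,dG .$$

**Theorem 3.4.** Let $F$ be continuous, with $\mathbb Ee^{s|X_1|}<\infty$ for all $s$, and let $J\in C^1[0,1]$. Fix $y>\mu$ with $K(y)<\infty$. The set $\mathcal M_y$ of minimizers in (1.1) is nonempty. Each $G\in\mathcal M_y$ has $\sigma_G>0$ and satisfies
$$\frac{dG}{dF}=\exp\{t_G\phi_G+K(y)\}\tag{3.4}$$
for some $t_G>0$. With $\beta$ a Brownian bridge, put
$$C_G=\frac1{t_G\sigma_G\sqrt{2\pi}}\;\mathbb E\Big[\exp\Big\{-\frac{t_G}2\int J'(G(w))\beta(G(w))^2dw\Big\}\ \Big|\ \int J(G(w))\beta(G(w))\,dw=0\Big].$$
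Then, for every real $b$,
$$\lim_{n\to\infty}\sqrt n\,e^{nK(y)}\,\mathbb P\Big(T(F_n)>y+\frac bn\Big)=\sum_{G\in\mathcal M_y}C_G\,e^{-t_Gb}\in(0,\infty].\tag{3.5}$$
If every $C_G$ is finite, the sum has finitely many terms. This is the case for all $y$ close enough to $\mu$. If $J$ is nondecreasing, the sum consists of one finite term at every level $y$ as above.

Proof. In this proof constants may depend on $F$, $J$, $b$ and the minimizer under consideration.

*Step 1: the minimizers.* The functional $T$ is Lipschitz in $\|\cdot\|_1$. By Lemma 2.1, $\mathcal M_y$ is nonempty and compact, and for every open set $\mathcal O\supset\mathcal M_y$,
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(T(F_n)>y+b/n,\ F_n\notin \mathcal O)<-K(y).\tag{3.6}$$
For (3.6), apply the upper bound to $\{T\ge y-\varepsilon\}\setminus\mathcal O$ and let $\varepsilon\downarrow0$, using the compactness of the level sets.

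Let $G\in\mathcal M_y$ and $\phi=\phi_G$. Then $T(G)=y$, since otherwise mixing with $F$ would lower the entropy. The function $G$ is continuous, $\phi'=J(G)$, and $J\not\equiv0$. So $\phi$ is strictly monotone on an interval of positive $G$-measure. Consequently its law under $G$ is nondegenerate and nonlattice. It has mean zero.

Let $dF^t$ be proportional to $e^{t\phi}dF$. Take $t=0$ if $\int\phi\,dF\ge0$, and otherwise choose $t>0$ with $\int\phi\,dF^t=0$. For $t'>t$ we have $\int\phi\,dF^{t'}>0$, so a small step from $G$ towards $F^{t'}$ increases $T$. By minimality and the convexity of entropy, $\mathrm{KL}(F^{t'}|F)\ge\mathrm{KL}(G|F)$. Letting $t'\downarrow t$ gives
$$\mathrm{KL}(F^t|F)\ge\mathrm{KL}(G|F)=\mathrm{KL}(G|F^t)+\mathrm{KL}(F^t|F).$$
Hence $G=F^t$, and $t>0$ because $G\ne F$. This proves (3.4).

*Step 2: change of measure.* Let $\mathbb P_G$ denote sampling from $G$. Put
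$$L_n=\sum_i\phi(X_i),\qquad Z_n=\sqrt n\,(F_n-G),\qquad q(h)=-\frac12\int J'(G)h^2 .$$
If $\omega$ is the modulus of continuity of $J'$, then (3.2) gives
$$n(T(F_n)-y)=L_n+R_n,\qquad|R_n-q(Z_n)|\le\omega(\|F_n-G\|_\infty)\,\|Z_n\|_2^2.\tag{3.7}$$
For $\delta>0$ let $\mathcal E_n=\{L_n+R_n>b,\ \|F_n-G\|_1<\delta\}$. By (3.4),
$$\sqrt n\,e^{nK(y)}\,\mathbb P(\mathcal E_n)=\sqrt n\,\mathbb E_G[e^{-tL_n};\mathcal E_n].\tag{3.8}$$

*Step 3: a joint local limit.* Under $\mathbb P_G$, the pair $(Z_n,L_n/\sqrt n)$ converges in law in $L^2(\mathbb R)\times\mathbb R$ to $(Z,\Lambda)$, where $Z=\beta\circ G$ and $\Lambda=-\int J(G)Z$. Put $v=\mathbb E[\Lambda Z]/\sigma_G^2$ and $Z^\circ=Z-\Lambda v$. Then $Z^\circ$ is independent of $\Lambda$, and has the law of $Z$ given $\Lambda=0$.

We claim that, for every bounded interval $I$ and every bounded Lipschitz function $\chi$ on $L^2$,
$$\sqrt n\,\mathbb E_G[\chi(Z_n);L_n\in I]\to\frac{|I|}{\sigma_G\sqrt{2\pi}}\,\mathbb E\chi(Z^\circ).\tag{3.9}$$
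Write $Z_n=Z_n'+Z_n''$, where $Z_n''$ is the contribution of the last $\lfloor\varepsilon n\rfloor$ observations and $0<\varepsilon<1/2$. Conditioning on these observations and using Lemma 2.2 gives
$$\sqrt n\,\mathbb E_G[\|Z_n''\|_2;L_n\in I]\le C\sqrt\varepsilon .$$
Conditioning on the other observations instead gives
$$\sqrt n\,\mathbb E_G[\chi(Z_n');L_n\in I]\to|I|\,\mathbb E\big[\chi(\sqrt{1-\varepsilon}\,Z)\,\gamma_{\varepsilon\sigma_G^2}(\sqrt{1-\varepsilon}\,\Lambda)\big].$$
Letting $\varepsilon\to0$ proves (3.9).

Thus, on $[-k,k]\times L^2$, the law of $(L_n,Z_n)$ multiplied by $\sigma_G\sqrt{2\pi n}$ converges weakly to the product of Lebesgue measure and the law of $Z^\circ$. The set $\{(s,h):s+q(h)=b\}$ is null for this limit. By (2.1), $\|F_n-G\|$ exceeds any fixed positive number with exponentially small probability. Using (3.7), we conclude that
$$\sqrt n\,\mathbb E_G[e^{-tL_n};\mathcal E_n,\ |L_n|\le k]\to\frac1{\sigma_G\sqrt{2\pi}}\,\mathbb E\int_{-k}^ke^{-ts}1_{\{s+q(Z^\circ)>b\}}\,ds.\tag{3.10}$$
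As $k\to\infty$, the right side increases to $C_Ge^{-tb}$. Taking disjoint balls around any finite set of minimizers proves the lower bound in (3.5). In particular, (3.5) holds if some $C_G$ is infinite.

*Step 4: the upper bound.* Suppose that $C_G<\infty$. We show that, for small $\delta$, large values of $|L_n|$ contribute negligibly to (3.8). By Lemma 2.2, the values $L_n\in[k,k+1]$ contribute at most $Ce^{-tk}$. It remains to treat negative values.

The vector $Z_n^\circ=Z_n-vL_n/\sqrt n$ is a normalized i.i.d. sum with the covariance of $Z^\circ$. Let $\mathcal K$ be the corresponding set in Lemma 2.3. The variable $q(Z^\circ)$ is a combination of independent $\chi_1^2$ variables with summable coefficients $\lambda_j$, and $\sup_{\mathcal K}q=\max(0,\sup_j\lambda_j)$. So $\mathbb Ee^{tq(Z^\circ)}<\infty$ implies $2t\sup_{\mathcal K}q<1$.

For small $\eta,\varepsilon>0$ we therefore have $2tq(h)+\varepsilon\|h\|_2^2\le1$ on the set $(1+\eta)\mathcal K+\{h:\|h\|_2\le\varepsilon\}$. Let $p$ be the norm with this unit ball. Then $p\le(1+\eta)^{-1}$ on $\mathcal K$, and by homogeneity
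$$2tq(h)+\varepsilon\|h\|_2^2\le p(h)^2\qquad\text{for all }h.\tag{3.11}$$
Apply (2.3) with a large fixed number of groups of nearly equal size, together with Lemmas 2.2 and 2.3. For all intervals $I$ of length 1 and $0\le z\le c\sqrt n$, we obtain
$$\mathbb P_G(p(Z_n^\circ)\ge z,\ L_n\in I)\le Cn^{-1/2}e^{-(1+\eta/2)z^2/2}.\tag{3.12}$$

Since $G$ is continuous, a small $\delta$ makes $\|F_n-G\|_\infty$ uniformly small on $\mathcal E_n$. By (3.7) and (3.11), we then have $2tR_n\le p(Z_n)^2$ on $\mathcal E_n$. Also $|L_n|\le C\delta n$ there. If $L_n=-s$ with $s\ge|b|$, then $R_n>s+b$, and so
$$p(Z_n^\circ)\ge p(Z_n)-\frac{Cs}{\sqrt n}\ge\sqrt{2t(s+b)}-C\sqrt{\delta s}.$$
For small $\delta$ and all large $k$, (3.12) now gives
$$\mathbb P_G(\mathcal E_n,\ -k-1\le L_n\le-k)\le Cn^{-1/2}e^{-(1+\eta/4)tk}.$$
After multiplication by $\sqrt n\,e^{t(k+1)}$, these bounds are summable uniformly in $n$. With (3.10), this shows that (3.8) tends to $C_Ge^{-tb}$.

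If all $C_G$ are finite, cover $\mathcal M_y$ by finitely many such balls. By (3.6), the upper limit in (3.5) is at most the sum over their centres. Comparison with the lower bound proves (3.5), and shows that there are no other minimizers.

*Step 5: finiteness.* The argument of Step 1 also shows that $\sigma>0$. For $y$ near $\mu$, Theorem 3.1 with $\alpha=1$ bounds the sequence in (3.5) with $b=0$, so the sum is finite. If $J$ is nondecreasing, then $T$ is concave by (3.2). The minimizer is then unique, by strict convexity of entropy. Moreover $q\le0$, so $C_G<\infty$. □

## 4. APPLICATIONS

In this section $F$ and $J$ are fixed, and constants may depend on them.

### 4.1. The Cramér series

For $\alpha=1$, the exponent in (3.3) equals
$$\frac{x^3}{\sqrt n}\,\lambda\Big(\frac x{\sqrt n}\Big),\qquad\text{where }\ \lambda(s)=\frac{s^2/2-K(\mu+\sigma s)}{s^3}.$$
By Theorem 3.1, $\lambda$ is bounded for small $s>0$. For analytic weights it is a power series, however irregular $F$ may be.

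**Proposition 4.1.** Suppose that (A1) holds and that $J$ is analytic in a neighbourhood of $[0,1]$. Then $\lambda(s)$ is given by a convergent power series for small $s>0$. Its constant term is $\kappa_3/(6\sigma^3)$, where
$$\kappa_3=\int\phi_F^3\,dF-3\int J'(F(w))V(w)^2\,dw,\qquad V(w)=\int_{(-\infty,w]}\phi_F\,dF .$$

Proof. For a bounded measurable complex function $a$ of small supremum norm, let $dG_a(z)$ be $\exp(\int_0^za)\,dF(z)$ normalized to have mass 1. By (A1), the map $a\mapsto G_a-F$ is holomorphic with values in the complexification of $\mathbb B$. The implicit function theorem gives a solution $a_t$ of $a=tJ(G_a)$ that is analytic near $t=0$ and real for real $t$. So $y(t)=T(G_{a_t})-\mu$ and $\kappa(t)=\mathrm{KL}(G_{a_t}|F)$ are analytic.

The equation for $a_t$ says that $\ell=t\nabla_\ell$ exactly. Hence (2.9) holds with $\alpha=1$ and $\eta=0$, and it yields $K(\mu+y(t))=\kappa(t)$ for small $t\ge0$. Differentiation gives $\kappa'(t)=ty'(t)$.

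Let $\phi_1$ be a primitive of $J'(F)V$. Then
$$\frac{dG_{a_t}}{dF}=1+t\phi_F+t^2\big(\phi_1+\tfrac12\phi_F^2-\text{const}\big)+\cdots,\qquad\int\phi_F\phi_1\,dF=-\int J'(F)V^2 .$$
Substitution in (3.2) gives $y(t)=\sigma^2t+\kappa_3t^2/2+O(t^3)$. Inverting this series, we find that $K(\mu+y)$ is a convergent power series beginning with $y^2/(2\sigma^2)-\kappa_3y^3/(6\sigma^6)$. □

### 4.2. Trimmed L-statistics

Trimming removes the need for a moment condition.

**Proposition 4.2.** Let $0<p_1<p_2<1$. Suppose that $J_1$ is $\alpha$-Hölder on $[0,1]$, and that $F^{-1}$ is $\alpha$-Hölder near $p_1$ and $p_2$. Put $J=J_11_{[p_1,p_2)}$ and
$$T_n=\sum_{i=\lfloor np_1\rfloor+1}^{\lfloor np_2\rfloor}X_{n,i}\int_{(i-1)/n}^{i/n}J_1(u)\,du .$$
If $\sigma>0$, then (3.1) holds for $0\le x\le cn^{\alpha/2}$.

Proof. Choose $a$ with $|F^{-1}|<a$ on $[p_1/2,(1+p_2)/2]$, and project each observation onto $[-a,a]$. The new sample satisfies (A1)–(A3) for some $M$, with the same $\mu$ and $\sigma$.

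The projection does not change $T(G)$ when $\|G-F\|_\infty$ is small, and this is so when $\mathrm{KL}(G|F)$ is small. It does not increase entropy, and every law of finite entropy with respect to the projected distribution has a preimage with the same entropy. Therefore $K$ is unchanged near $\mu$.

The projection changes $T_n$ with probability at most $Ce^{-c'n}$, for some $c'>0$. This is absorbed in the error of (3.1) when $c$ is small. □

### 4.3. Gini's mean difference

Let
$$\Gamma_n=\frac1{n(n-1)}\sum_{i,j=1}^n|X_i-X_j|=\frac n{n-1}\,T(F_n),\qquad J(u)=4u-2 .$$
Logarithmic asymptotics for uniform samples are given in [17, Propositions 4.5 and 4.6]. Theorem 3.4 gives the exact upper tail for general distributions.

**Proposition 4.3.** Let $F$ be continuous with all exponential moments, and let $\Delta\le\infty$ be the diameter of its support. For every $y$ with $\mathbb E|X_1-X_2|<y<\Delta/2$, problem (1.1) has a unique minimizer $G$, and
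$$\mathbb P(\Gamma_n>y)\sim\frac{C_G\,e^{t_Gy}}{\sqrt n}\,e^{-nK(y)},\qquad0<C_G<\infty .$$

Proof. Mix, with equal weights, the conditional laws of $F$ on two intervals of positive probability that are more than $2y$ apart. This mixture has finite entropy and mean difference greater than $y$, so $K(y)<\infty$. The function $J$ is increasing, and $\Gamma_n>y$ means that $T(F_n)>y-y/n$. Apply Theorem 3.4 with $b=-y$. □
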